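# On the Number of Classes Needed to Learn a Shared Multiclass Scorer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scoring function shared by all classes can be trained on $N$ classes and then used, unchanged, to decide among $K$ new ones. We determine how large $N$ must be in the worst case. Classes are drawn i.i.d. from an arbitrary distribution. The aim is an expected top-1 error within $\varepsilon$ of the best scorer in a family whose pairwise comparisons have VC dimension $d$. If $2\le d\le K^{1-\gamma}$ for a fixed $\gamma>0$, and $\varepsilon$ tends to zero more slowly than every power of $1/K$, the minimax number of training classes is
$$(1+o(1))\,\frac{K\ln(1/\varepsilon)}{\ln(K/d)}.$$
A vanishing fraction of $K$ therefore suffices. By contrast, estimating the error of one given scorer can take order $K$ classes, and a learner confined to the family can need order $dK$. The lower bound holds for linear families with $d$ joint features, against every learner that fixes its scorer before seeing the test classes.

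## 1 Introduction

Web directories, encyclopedias and product catalogues sort their items into hundreds of thousands of categories, and they keep opening new ones. Most categories hold too few items to fit a model of their own. Joshi et al. [12] proposed to describe each class by its examples and to compute a few similarity features between an input and such a description. One weight vector, learned by binary classification of pairs, combines these features. The number of parameters, ten in their experiments, is then independent of the number of classes.

A shared scorer can also be applied to classes that were absent from training. One would thus like to train on a small part of a taxonomy and use the result on all of it. The analysis of [12] does not say when this is possible, since it bounds the average rank of the correct class among the training classes.

Two obstacles appear when we train on $N$ classes and ask for top-1 accuracy among $K\gg N$. First, an input is likely to be lost once a fraction of order $1/K$ of the classes outscore its own, and $N$ classes typically contain none of those. Second, a scorer may have *hubs*, classes that outscore the correct one on many inputs. A hub of frequency $1/K$ is unlikely to appear in training, yet it can ruin every prediction afterwards.

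In this paper we overcome both obstacles without assumptions on noise, margins or hubs. Let the classes be i.i.d., and let the pairwise comparisons of a family of scorers have VC dimension $d$. For $2\le N\le K$, we give a learner whose expected $K$-class error exceeds the best in the family by at most
$$60\left(\frac{2d\ln N}{N}\right)^{N/(K+6N)}.$$
We also prove a lower bound for all learners that fix their scorer before seeing the test classes. When $2\le d\le K^{1-\gamma}$, the two bounds show that the minimax excess error tends to zero exactly when $N$ grows faster than $K/\ln K$. When moreover $\varepsilon\to0$ and $\varepsilon=K^{-o(1)}$, they give the required number of classes with its leading constant.

The errors of the scorers in the family cannot in general be estimated from so few classes. Our learner instead modifies each scorer by discarding its hubs. The modification costs little accuracy, and it makes it possible to certify the accuracy that remains.

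Section 2 reviews earlier work. Section 3 describes the learner and proves its guarantee. The lower bound and the resulting sample complexity are in Section 4.

## 2 Related work

The reduction of [12] produces interdependent pairs, which are analyzed through the fractional Rademacher complexity of [19]. That method splits a sample into independent parts. Since $N$ classes contain only $N/K$ disjoint $K$-class problems, it is uninformative for the top-1 error when $N<K$. Recent U-statistic bounds for contrastive losses [10] similarly contain the product of the tuple size and the number of parameters, here $dK$. The bounds of [8] for transfer to new classes contain a term proportional to $K/\sqrt N$. Optimal rates for multiclass PAC learning [4,15] concern a different problem, in which the learner knows all the competing classes.

The closest model is that of Zheng, Achanta and Benjamini [20], and we adopt it. Classes are i.i.d., and each is scored from its own description. They express the $K$-class accuracy of a fixed scorer as a moment of a one-dimensional distribution, which they fit by regression. We study learning rather than evaluation, and we assume no regression model.

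Extrapolation by a logarithmic factor is known for the number of unseen species [9,14], with the sharp exponent due to Polyanskiy and Wu [16]. Lemma 1 below is a constructive form of their three-lines argument. These results use independent counts. In our problem a single hub can change all the counts at once. Their lower bounds also do not transfer directly, because a learner need not estimate anything.

Hubs are well documented [17], and several methods correct scores with a bank of reference inputs [1,3,6]. Their effect on false-accept calibration is studied in [13]. Our filter is in the spirit of these corrections. Its greedy cap on degrees resembles a projection used for node-private graph statistics [5]. Building a finite set of candidates from one sample and selecting on another follows [11]. The lower bound borrows Assouad's scheme [18] and the band-limited perturbations used in deconvolution [7].

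## 3 Learning from few classes

### 3.1 Framework

Let $\mathcal X$ be the input space and $\mathcal R$ a space of *class descriptions*. In [12], a description is the set of representative documents of a class. An observation $z=(x,r)$ consists of the description $r$ of a random class and a further example $x$ of that class. Its distribution $\mathcal D$ is arbitrary, and $\nu$ denotes the law of $r$. We write $[m]=\{1,\dots,m\}$ and $k=K-1$, and we make the usual measurability assumptions.

A *scorer* is a function $s:\mathcal X\times\mathcal R\to[-\infty,\infty)$. We say that $r'$ *confuses* $z=(x,r)$ under $s$ when
$$b_s(z,r')=\mathbb 1\{r'\ne r\ \text{ and }\ s(x,r')\ge s(x,r)\}$$
equals $1$. Thus ties are errors, and identical descriptions denote the same class. Let $t_s(z)=\int b_s(z,r')\,d\nu(r')$. The accuracy and the error against $k$ independent competing classes are
$$A(s)=\mathbb E_{z\sim\mathcal D}\,(1-t_s(z))^{k},\qquad L_K(s)=1-A(s).\tag{1}$$
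So $L_K$ is the expected macro-averaged error on $K$ random classes. The ranking criterion of [12] corresponds to $L_2$.

Let $\mathcal G$ be a family of real-valued scorers. Its *comparison dimension* is the VC dimension of $\{b_g:g\in\mathcal G\}$. For linear scorers $g(x,r)=\langle\boldsymbol w,\Phi(x,r)\rangle$ with $d$ joint features, it is at most $d$.

A learner knows $\mathcal G$ and $K$, receives $N$ i.i.d. observations, and may be randomized. It returns a scorer $\hat s$, which need not belong to $\mathcal G$. We study
$$\mathcal E(N,K,d)=\sup_{\mathcal G}\ \inf_{\text{learner}}\ \sup_{\mathcal D}\ \Big[\mathbb E\,L_K(\hat s)-\inf_{g\in\mathcal G}L_K(g)\Big],\tag{2}$$
where $\mathcal G$ ranges over all families of comparison dimension at most $d\ge1$, on all spaces. This quantity is nonincreasing in $N$.

### 3.2 Reduction Strategy

We first need weights that extrapolate a Poisson count.

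**Lemma 1** *For all $\rho>0$ and $M\ge1$ there is a function $f:\{0,1,\dots\}\to[-M,M]$ such that, for every $\lambda\ge0$ and $Y\sim\mathrm{Poisson}(\lambda)$,*
$$|\mathbb Ef(Y)-e^{-\rho\lambda}|\le M^{-2/\rho}.$$

*Proof.* If $\rho\le2$, take $f(j)=(1-\rho)^j$, which has no bias. Otherwise let $\omega$ be the harmonic measure of the strip $0<\operatorname{Re}w<1/2$ seen from the point $1/\rho$. The function $w\mapsto e^{-\lambda/w}M^{2(w-1/\rho)}$ is bounded and analytic in the strip, and continuous up to the boundary except at $0$. Its integral against $\omega$ therefore equals its value $e^{-\rho\lambda}$ at $1/\rho$.

On the line $\operatorname{Re}w=0$ its modulus is $M^{-2/\rho}$. On the line $\operatorname{Re}w=1/2$ we have $|1-1/w|=1$ and $\mathbb E(1-1/w)^Y=e^{-\lambda/w}$. Hence
$$f(j)=\operatorname{Re}\int_{\operatorname{Re}w=1/2}(1-1/w)^j\,M^{2(w-1/\rho)}\,d\omega(w)$$
has both properties. ∎

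Let $2\le N\le K$ and set
$$h=2d\ln N,\quad \eta=(h/N)^{N/(K+6N)},\quad m=\lceil\eta N\rceil,\quad n=N-5m,\quad D=\lceil1/\eta\rceil,\quad M=\eta^{-K/(2N)}.$$
If $\eta>1/20$, the learner returns any scorer. Otherwise it forms two independent *grids*. A grid consists of $m$ observations and the descriptions of $m$ further observations. The learner then proceeds in three stages.

*Candidates.* Each $g\in\mathcal G$ gives a binary pattern $b_g$ on the $m^2$ pairs of the first grid. Let $\mathcal G_0$ contain one scorer for each pattern.

*Filtering.* Let the second grid be $z_1,\dots,z_m$ and $q_1,\dots,q_m$. Fix $g\in\mathcal G_0$. For $I\subseteq[m]$ and $r'\in\mathcal R$, let $H_I(r')$ be the set of the $D$ smallest indices $i\in I$ with $b_g(z_i,r')=1$, or all such indices if there are fewer. The descriptions $q_j$ remove observations in turn:
$$I_1=[m],\qquad H_j=H_{I_j}(q_j),\qquad I_{j+1}=I_j\setminus H_j.\tag{3}$$
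Draw one index $j_0$ uniformly from $[m]$, common to all $g$, and put $I=I_{j_0}$. The hubs of $g$ and its filtered version are
$$B=\{r':|H_I(r')|=D\},\qquad s_g(x,r)=\begin{cases}g(x,r)&\text{if }r\notin B,\\-\infty&\text{if }r\in B.\end{cases}\tag{4}$$
The removal in (3) sets aside inputs that are confused by very many classes. Such inputs would otherwise make ordinary classes look like hubs.

*Validation.* Draw $P\sim\mathrm{Poisson}(n)$ and take $P$ unused descriptions $r'_1,\dots,r'_P$. If fewer remain, return any scorer. Let $Y_i=\#\{j:i\in H_I(r'_j)\}$, and let $f$ be given by Lemma 1 with $\rho=k/n$. Define
$$\widehat V_g=\frac1m\sum_{i\in I}f(Y_i)-\frac1n\#\{j:r'_j\in B\}.\tag{5}$$
The learner returns $\hat s=s_{\hat g}$, where $\hat g$ maximizes $\widehat V_g$ over $\mathcal G_0$.

**Theorem 1** *Let $\mathcal G$ have comparison dimension at most $d$, and let $2\le N\le K$. For every distribution $\mathcal D$, this learner satisfies*
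$$\mathbb E\,L_K(\hat s)\le\inf_{g\in\mathcal G}L_K(g)+60\left(\frac{2d\ln N}{N}\right)^{N/(K+6N)}.\tag{6}$$

*Proof.* The bound is trivial if $\eta>1/20$, so assume $\eta\le1/20$. Then $h\ge1$ and $h/N=\eta^{K/N+6}\le\eta^7$. It follows that
$$m\le2\eta N,\qquad n\ge(1-10\eta)N\ge N/2,\qquad D\le2/\eta.$$
By Chebyshev's inequality, the validation stage runs out of descriptions with probability at most $n/m^2\le\eta$. At an additive cost of $\eta$, we may suppose that their supply is unlimited.

By Sauer's lemma, $\mathcal G$ has at most $(4m^2+1)^d\le e^h$ patterns on any $4m^2$ pairs. In particular $|\mathcal G_0|\le e^h$. For $g\in\mathcal G_0$, put
$$t_i=\nu\{r':i\in H_I(r')\},\qquad V_g=\frac1m\sum_{i\in I}(1-t_i)^k-\nu(B).$$
Fix $g^*\in\mathcal G$, and let $\tilde g\in\mathcal G_0$ have the same pattern as $g^*$ on the first grid.

*Step 1: the disagreements between $\tilde g$ and $g^*$ contain no large matching.* Consider the bipartite graph of pairs $(i,j)$ with $b_{\tilde g}(z_i,q_j)\ne b_{g^*}(z_i,q_j)$. Let $\mu$ be the size of its largest matching. We claim that
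$$\mathbb E\mu\le11h.\tag{7}$$

Pair the $i$-th observations of the two grids, and likewise their $j$-th descriptions. Condition on these unordered pairs, so that $2m$ fair coins decide which members go to the first grid. Each pattern of $\mathcal G$ on the combined $2m\times2m$ grid has a graph of disagreements with $g^*$. Fix a largest matching in that graph, of size $\mu'$ say.

Each edge of this matching shares a coin with at most two others. So at least $\mu'/3$ of its edges depend on disjoint coins, and each lies in the first grid with probability $1/4$. The pattern therefore agrees with $g^*$ on the first grid with probability at most $(3/4)^{\mu'/3}\le e^{-\mu'/11}$. Summing over patterns gives $\mathbb Ee^{\mu/11}\le e^h$, and Jensen's inequality gives (7).

*Step 2: $V_g$ does not overstate the accuracy of $s_g$.* Condition on the first grid, on $j_0$ and on the $q_j$. By induction on $j$, the set $I_j\cap[i]$ is determined by $z_1,\dots,z_i$.

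Let $B_i$ be the set of descriptions that confuse at least $D$ observations with indices in $I\cap[i-1]$. It is determined by $z_1,\dots,z_{i-1}$, and $B_i\subseteq B$. For $i\in I$, we have $i\in H_I(r')$ exactly when $b_g(z_i,r')=1$ and $r'\notin B_i$. For $U\subseteq\mathcal R$, write
$$a_U(z)=\big(1-\nu\{r'\notin U:b_g(z,r')=1\}\big)^k.$$
Then $\sum_{i\in I}(1-t_i)^k\le\sum_{i=1}^m a_{B_i}(z_i)$. Moreover,
$$\mathbb E\big[a_{B_i}(z_i)\mid z_1,\dots,z_{i-1}\big]=\int a_{B_i}\,d\mathcal D\le\int a_B\,d\mathcal D\le A(s_g)+\nu(B),$$
because $a_B(z)$ is the accuracy of $s_g$ on $z=(x,r)$ whenever $r\notin B$.

Thus $V_g-A(s_g)$ is at most an average of $m$ martingale differences, each with conditional range of length at most $1$. The Azuma–Hoeffding bound and the maximal inequality for sub-Gaussian variables [2] yield
$$\mathbb E\max_{g\in\mathcal G_0}\big(V_g-A(s_g)\big)\le\sqrt{h/(2m)}\le\eta.\tag{8}$$

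*Step 3: $V_{\tilde g}$ is nearly as large as $A(g^*)$.* Run (3) for $\tilde g$ through all $m$ descriptions. The sets $H_j$ are disjoint. Given $j_0$, the first grid, the $z_i$ and $q_1,\dots,q_{j_0-1}$, the description $q_{j_0}$ has law $\nu$. Also $H_I(q_{j_0})=H_{j_0}$. Hence
$$\mathbb E\,\nu(B)=\frac1m\sum_{j=1}^m\mathbb P(|H_j|=D)\le\frac1D.$$

Call $(i,r')$ *spurious* if $r'$ confuses $z_i$ under $\tilde g$ but not under $g^*$. Let $Q$ count the spurious pairs $(i,q_j)$ with $i\in H_j$. Choosing one such pair for each $j$ that has any gives a matching, so $Q\le D\mu$. Let
$$e_i=\nu\{r':i\in H_I(r')\text{ and }(i,r')\text{ is spurious}\}.$$
The same argument about $q_{j_0}$ gives $\mathbb E\sum_ie_i=\mathbb EQ/m$.

For $i\in I$ we have $t_i\le t_{g^*}(z_i)+e_i$, and so $(1-t_i)^k\ge(1-t_{g^*}(z_i))^k-ke_i$. An index $i\notin I$ either belongs to a pair counted by $Q$, or has $b_{g^*}(z_i,q_j)=1$ for some $j$. Given $z_i$, the latter event has probability at most $m\,t_{g^*}(z_i)$. Since $t(1-t)^k\le1/k$ on $[0,1]$, we obtain
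$$\mathbb EV_{\tilde g}\ge A(g^*)-\frac mk-\frac1D-\frac{11hD}{m}\Big(1+\frac km\Big)\ge A(g^*)-5\eta.\tag{9}$$
For the last inequality, $m/k\le3\eta$ and $1/D\le\eta$, while the remaining term is at most $44\eta^3(K/N)\eta^{K/N}\le44\eta^4\le\eta$.

*Step 4: $\widehat V_g$ estimates $V_g$.* Condition on both grids and on $j_0$. Then $Y_i\sim\mathrm{Poisson}(nt_i)$. We have $0\le e^{-kt}-(1-t)^k\le1/k$ on $[0,1]$. By Lemma 1, the bias of $\widehat V_g$ is therefore at most
$$M^{-2n/k}+1/k\le\eta^{1-10\eta}+\eta\le6\eta.$$

One validation description affects at most $D$ of the counts $Y_i$. Adding or removing it changes $\widehat V_g$ by at most
$$c=\frac{2MD}{m}+\frac1n\le\frac{5M}{\eta^2N}.$$
Given $P$, the bounded differences inequality [2] shows that the expectation of $\max_g|\widehat V_g-\mathbb E[\widehat V_g\mid P]|$ is at most $c\sqrt{2P(h+\ln2)}$. Each conditional mean is a $c$-Lipschitz function of $P$, so the expectation of $\max_g|\mathbb E[\widehat V_g\mid P]-\mathbb E\widehat V_g|$ is at most $c\sqrt{2n}$. Since $M\sqrt{h/N}=\eta^3$,
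$$\mathbb E\max_{g\in\mathcal G_0}|\widehat V_g-V_g|\le6\eta+4c\sqrt{Nh}\le26\eta.\tag{10}$$

Finally, $V_{\hat g}\ge V_{\tilde g}-2\max_g|\widehat V_g-V_g|$. Combining (8), (9), (10) and the initial cost $\eta$ gives $\mathbb EA(\hat s)\ge A(g^*)-59\eta$. As $g^*$ was arbitrary, (6) follows. ∎

### 3.3 Why Hubs Must Be Removed

The filter is the only way in which $\hat s$ differs from a member of $\mathcal G$. The next result shows that some such departure is necessary, and that learning can be easier than evaluation.

**Proposition 1** *For all $d\ge1$ and $K\ge2$ there is a family $\mathcal G$ of comparison dimension at most $d$ with the following properties.*

*(i) If $N\le K/2$ and $g\in\mathcal G$, every estimator of $L_K(g)$ has expected absolute error at least $1/16$ for some $\mathcal D$.*

*(ii) If $N\le dK/2$, every learner with outputs in $\mathcal G$ has expected excess error at least $1/16$ for some $\mathcal D$.*

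*Proof.* Let $\mathcal X=\mathcal R=[0,1]\cup([d]\times\{\pm1\})$. For $\theta\in\{\pm1\}^d$, let $U_\theta=\{(i,\theta_i):i\in[d]\}$ and
$$g_\theta(x,r)=\mathbb 1\{x=r\}+2\cdot\mathbb 1\{r\in U_\theta\}.$$
This family has $2^d$ members. All our distributions have $x=r$. If $\nu(U_\theta)=0$, then $L_K(g_\theta)=0$. If $\nu$ puts mass $1-1/K$ uniformly on $[0,1]$ and $\nu(U_\theta)=\varphi/K$, concavity gives
$$L_K(g_\theta)\ge(1-1/K)\big(1-(1-\varphi/K)^k\big)\ge\varphi/4.$$

For (i), compare the uniform law on $[0,1]$ with the law that moves mass $1/K$ to $(1,\theta_1)$. The two errors differ by at least $1/4$, and the two samples are at total variation distance at most $1/2$. The average estimation error is thus at least $1/16$.

For (ii), draw $\theta$ uniformly and put mass $1/(dK)$ on each point $(i,-\theta_i)$. Each of these points is unseen with probability at least $1/2$. So the learner gets each sign wrong with probability at least $1/4$, and its output has $\mathbb E\varphi\ge1/4$. ∎

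Algorithm 1 summarizes the learner. It reads the example $x$ in only $2m$ observations and uses descriptions alone from the others. For linear scorers, the candidates come from an arrangement of $m^2$ hyperplanes, so their number is polynomial in $N$ for fixed $d$.

**Algorithm 1: Filtering and extrapolation**

```
Input: N observations, a family G, the target number of classes K
Keep one scorer of G for each pattern on the first grid
for each kept scorer g do
    Remove observations from the second grid by (3)
    Define the hubs of g and the filtered scorer by (4)
    Compute the extrapolated accuracy (5)
end
Return the filtered scorer with the largest value of (5)
```

## 4 Optimality

A lower bound must cover learners that leave $\mathcal G$, as ours does. Such a learner could make up for a poor choice within $\mathcal G$ by gains elsewhere. To prevent this, we start from a problem in which all plausible classes are equally likely to be correct. We then add a perturbation that favors one linear scorer and is nearly invisible on $N$ classes.

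**Theorem 2** *There is an absolute constant $K_0$ such that the following holds for $K\ge K_0$ and $2\le d\le N\le K/5$. Put*
$$\Lambda=\frac{N}{K-2N}\ln\frac Nd.$$
*There is a joint feature map into $\mathbb R^d$ such that, with $\mathcal G$ its family of linear scorers, every learner has a distribution $\mathcal D$ on which*
$$\mathbb E\,L_K(\hat s)-\inf_{g\in\mathcal G}L_K(g)\ge\exp\big(-(\sqrt\Lambda+11)^2\big).\tag{11}$$

*Proof.* Assume first that $N\ge K/\ln^2K$. Set
$$\rho=K/N,\qquad a=16+2\sqrt\Lambda,\qquad p=\lfloor N/a\rfloor,\qquad \sigma=(N+p)/k,\qquad \beta=\sigma/a.$$
Then $\Lambda\le\frac13\ln K$, $a=O(\sqrt{\ln K})$, $p=K^{1-o(1)}$ and $K^{-o(1)}\le\beta\le1$.

*Step 1: the perturbation.* The probability density $\phi(v)=(1-\cos v)/(\pi v^2)$ has characteristic function $(1-|\omega|)_+$. Let $\Pi_1$ and $\Delta$ be the images of $\phi(v)\,dv$ and $\cos((a+1)v)\phi(v)\,dv$ under $v\mapsto v^2$. Then $|\Delta|\le\Pi_1$. Writing $e^{-sv^2}$ as a Fourier integral gives, for $\operatorname{Re}s>0$,
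$$F(s):=\int e^{-su}\,\Delta(du)=\int_a^{a+2}\big(1-|\omega-a-1|\big)\,\frac{e^{-\omega^2/(4s)}}{\sqrt{4\pi s}}\,d\omega.\tag{12}$$

Let $\Pi_2$ be the exponential law of rate $\beta$, and let $\Pi=(\Pi_1+\Pi_2)/2$. Let $\psi$ equal $1$ on $[0,1/2)$ and $-1$ on $[1/2,1]$. Define two probability laws on $[0,\infty)\times[0,1]$ by
$$Q_{\pm}(du,d\ell)=\Big[\Pi(du)\pm\tfrac12\psi(\ell)e^{-\beta u}\Delta(du)\Big]d\ell.$$
Both have $u$-marginal $\Pi$, and both dominate $\frac12\Pi_2(du)\,d\ell$. Write $Q_0=\Pi(du)\,d\ell$ and
$$\Gamma=\int e^{-u(1-\ell)}\,d(Q_+-Q_0)=\frac12\int_{1/2}^1\big[F(s+\beta)-F(s+\beta-\tfrac12)\big]\,ds.$$

For $\omega\ge16$, the kernel in (12) has logarithmic derivative $(\omega^2-2s)/(4s^2)\ge2$ on $0<s\le2$. So $F$ is increasing there, and it at least doubles over any interval of length $1/2$. Using $(a+2)^2/(1-1/a)\le a^2+6a$, we get
$$\Gamma\ge\frac{F(1-1/a)}{4a}\ge\frac{e^{-(a^2+6a)/4}}{15a}\ge e^{-a^2/4-3a}=e^{9-(\sqrt\Lambda+11)^2}.\tag{13}$$
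In particular $\Gamma\ge K^{-1/3-o(1)}$. On the other hand, $\phi(v)\le2/(\pi v^2)$ gives
$$\kappa:=\int\min(1,u/p)\,d\Pi\le\frac{4}{\pi\sqrt p}+\frac1{2\beta p}\le K^{-1/2+o(1)}.$$
Hence $\kappa\le\Gamma/10$ for $K\ge K_0$.

*Step 2: the classification problem.* Take integers $J_0\le J$, to be chosen large. Let $\mathcal R=[J]$. An input $x$ consists of a *type* $\tau\in[d-1]$ and entries $x[r]\in\{\bot\}\cup[0,1]$ for $r\in[J]$. If $x[r]\ne\bot$, we say that $r$ *claims* $x$ at *level* $x[r]$. With $\boldsymbol e_0,\dots,\boldsymbol e_{d-1}$ the standard basis of $\mathbb R^d$, set
$$\Phi(x,r)=\boldsymbol e_0+x[r]\,\boldsymbol e_\tau\ \text{ if $r$ claims $x$},\qquad \Phi(x,r)=0\ \text{ otherwise}.$$

For $\theta\in\{\pm\}^{d-1}$ and $T\subseteq[J]$ of size $J_0$, generate $(x,r)\sim\mathcal D_{\theta,T}$ as follows, with all choices independent.

- Draw $r$ uniformly from $T$ and $\tau$ uniformly from $[d-1]$. Then draw $(u,\ell)\sim Q_{\theta_\tau}$ and set $x[r]=\ell$.
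- Every other element of $T$ claims $x$ with probability $t=1-e^{-u/k}$, at a uniform level.
- Every element outside $T$, called a *decoy*, claims $x$ with probability $1/2$, at a uniform level.

We draw $\theta$ uniformly and take for $T$ the image of a uniformly random injection of $[J_0]$ into $[J]$. From now on, $o(1)$ refers to letting first $J$ and then $J_0$ tend to infinity. It is uniform over learners. The $N$ training classes and the $K$ test classes are distinct with probability $1-o(1)$, and we treat them as distinct.

Let $A_0=\int(1-(1-\ell)t)^k\,dQ_0$. This is the accuracy, under $Q_0$, of choosing the claim with the highest level. For $s\in[0,1]$,
$$0\le(1-st)^k-e^{-su}\le\min(1,u/k).$$
The left inequality is convexity of the exponential. For the right one, when $u\le k$, use $(1-st)^k\le e^{-skt}$ and $kt\ge u-u^2/(2k)$.

The weight vector $2\boldsymbol e_0+\sum_\tau\theta_\tau\boldsymbol e_\tau$ chooses the highest claim when $\theta_\tau=+$ and the lowest when $\theta_\tau=-$. By the symmetry $\ell\mapsto1-\ell$, and since $p\le k$,
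$$\sup_{g\in\mathcal G}A(g)\ge\int e^{-u(1-\ell)}\,dQ_+-o(1)\ge A_0+\Gamma-\kappa-o(1).\tag{14}$$

*Step 3: what a learner can use.* View the $N$ training inputs and the test input as the rows of a table with $J$ columns. Let $C$ be the set of test classes that claim the test input. It contains the correct class. If $\hat s$ is correct, that class is its top choice within $C$. It thus suffices to bound the success probability of any rule that guesses a member of $C$ after seeing the table, the types, the training classes and $C$.

Call a column *hidden* if it lies in $T$ but is neither a training class nor a member of $C$. Condition on everything except the positions of the hidden columns, their levels, and the decoys. Levels in hidden columns and in decoys are all independent and uniform. Only the claim patterns in $\{0,1\}^{N+1}$ can tell these columns apart, and the decoy patterns are i.i.d. uniform.

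Overwrite one of $J'$ i.i.d. uniform patterns, at a uniform position, with a fixed pattern. The resulting law has $\chi^2$-divergence $(2^{N+1}-1)/J'$ from the original. Here $J'\ge J-J_0$. Overwriting at most $J_0$ times thus changes the law by $o(1)$ in total variation, and the positions are distinct with probability $1-o(1)$. We may therefore replace the hidden columns by decoys, after which they are independent noise.

The rule is left with the types, the training columns, and the columns of $C$ in a uniformly random order. Given $u$, the mean of $|C|-1$ is $kt\le u$, so $\mathbb P(|C|>p+1)\le\kappa$. At a cost of $\kappa$, we let the rule guess arbitrarily on that event.

Let $W$ consist of the types of the training rows and their entries in the training columns and in $p+1$ further classes. The first $|C|$ of these further columns can play the part of $C$, because their law in the training rows does not depend on which member is correct. The guess is then a randomized function of $W$ and of the visible part of the test row. Given $\theta$, the test row is independent of $W$.

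If the test row were generated from $Q_0$, the levels in $C$ would be i.i.d. uniform and independent of its other data. Every member of $C$ would be equally likely to be correct. So, whatever $W$ is, every rule would succeed with the same probability $\mathbb E[1/|C|]=A_0$.

The success probability is affine in the law of $(u,\ell)$. Given $W$, $\theta$ and the test type $\tau$, it therefore equals $A_0+\theta_\tau R_\tau(W)$, where $R_\tau$ does not depend on $\theta$ and $|R_\tau|\le1$. Averaging over $\theta$ gives
$$\mathbb EA(\hat s)\le A_0+\kappa+\delta+o(1),\tag{15}$$
where $\delta$ is the largest total variation distance between the laws of $W$ under two sign vectors that differ in one coordinate.

*Step 4: the signs are nearly invisible.* Each row of $W$ has $N+p$ entries besides that of its own class. Realize each of these claims as the event that a $\mathrm{Poisson}(u/k)$ variable is positive. Given their sum $Y\sim\mathrm{Poisson}(\sigma u)$, the law of these variables does not depend on $u$. The row is thus a randomized function of $(\tau,\ell,Y)$.

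Put $\sigma'=\sigma+\beta$ and $\alpha=\sigma/\sigma'=a/(a+1)$. Under $Q_\pm$, the density of $(\ell,Y)$ at $Y=j$ is at least $\alpha^j/(2(a+1))$, by the contribution of $\Pi_2$. The two densities differ by $\alpha^j|c_j|$ in absolute value, where
$$c_j=\int e^{-\sigma'u}\frac{(\sigma'u)^j}{j!}\,\Delta(du),\qquad\sum_{j\ge0}c_j\zeta^j=F(\sigma'(1-\zeta)).$$

On the unit circle, away from $\zeta=1$, we have $\operatorname{Re}\frac1{1-\zeta}=\frac12$. The mean of $|1-\zeta|^{-1/2}$ over the circle is at most $\sqrt2$. Bounding the Fourier coefficients $c_j$ with (12) gives
$$|c_j|\le\frac{e^{-a^2/(8\sigma')}}{\sqrt{\sigma'}}\le e^{-(a^2-4)/(8\sigma')}\le e^{-\rho(a^2-4a)/8}=:\bar c.$$
The last step uses $1/\sigma'\ge\rho(1+1/a)^{-3}\ge\rho(1-3/a)$, which holds because $K\ge a+1$.

The squared Hellinger distance between the two densities is consequently at most
$$\sum_{j\ge0}\frac{\alpha^{2j}\bar c^{\,2}}{2\alpha^j/(a+1)}=\frac{(a+1)^2\bar c^{\,2}}{2}\le a^2\bar c^{\,2}.$$
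The $N$ rows are independent, and each has the relevant type with probability $1/(d-1)\le2/d$. Hence $\delta\le a\bar c\sqrt{2N/d}$.

Now $\ln(N/d)=(\rho-2)\Lambda$, $\rho\ge5$ and $4\Lambda\le a(a-16)$. Together with (13), these give
$$\ln\frac\delta\Gamma\le\ln(\sqrt2\,a)+4a-\frac{\rho-2}{8}\,(a^2-4a-4\Lambda)\le\ln(\sqrt2\,a)-\frac a2\le-\ln2.$$

Subtract (15) from (14) and fix $J_0$ and $J$ large enough. Averaged over $(\theta,T)$, the excess error of every learner is at least
$$\Gamma-2\kappa-\delta-o(1)\ge\Gamma/4\ge e^{7-(\sqrt\Lambda+11)^2}.$$
This proves (11) when $N\ge K/\ln^2K$. For smaller $N$, give the learner $\lceil K/\ln^2K\rceil$ observations. The corresponding $\Lambda$ tends to $0$ with $K$. The last display is then at least $e^{-121}$ for large $K$, which implies (11). ∎

We have not optimized the numerical constants. The exponents in (6) and (11) agree to first order when $N=o(K)$, and this determines the sample complexity.

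**Corollary 1** *Fix $\gamma\in(0,1)$, let $K\to\infty$, and suppose $2\le d\le K^{1-\gamma}$.*

*(i) $\mathcal E(N,K,d)\to0$ if and only if $N\ln K/K\to\infty$.*

*(ii) If $\varepsilon\to0$ and $\ln(1/\varepsilon)=o(\ln K)$, the least $N$ with $\mathcal E(N,K,d)\le\varepsilon$ is*
$$(1+o(1))\,\frac{K\ln(1/\varepsilon)}{\ln(K/d)}.$$

*Proof.* For $K/\ln^2K\le N\le K$, both $\ln(N/d)$ and $\ln(N/(2d\ln N))$ equal $(1+o(1))\ln(K/d)$. Also $\gamma\ln K\le\ln(K/d)\le\ln K$.

For (i), if $N\ln K/K\to\infty$, apply Theorem 1 with $\min(N,K)$ observations. If instead $N\le cK/\ln K$ along a subsequence, apply Theorem 2 with $\lceil cK/\ln K\rceil$ observations, for which $\Lambda$ stays bounded.

For (ii), fix $c>0$ and take $N=\lceil cK\ln(1/\varepsilon)/\ln(K/d)\rceil$, which is $o(K)$. The two theorems give $\mathcal E(N,K,d)=\varepsilon^{c+o(1)}$. This is eventually below $\varepsilon$ if $c>1$ and above $\varepsilon$ if $c<1$. ∎

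The upper bound also applies to one fixed taxonomy, from which the training classes are sampled at random.

**Corollary 2** *Fix $\gamma\in(0,1)$ and $\varepsilon\in(0,1/2)$. Consider any $K$ classes with distinct descriptions and arbitrary input distributions, and a family $\mathcal G$ of comparison dimension at most $K^{1-\gamma}$. For large $K$, it suffices to draw $O_{\gamma,\varepsilon}(K/\ln K)$ classes uniformly with replacement, with one example each, to learn a scorer whose expected macro-averaged error on the whole taxonomy is within $\varepsilon$ of the best in $\mathcal G$.*

*Proof.* Let $\mathcal D$ pick a class uniformly. The macro-averaged error of $s$ is $\mathbb P(t_s(z)>0)$, and $t_s(z)$ is either $0$ or at least $1/K$. With $K'=1+\lceil K\ln(2/\varepsilon)\rceil$, this error lies between $L_{K'}(s)$ and $L_{K'}(s)+\varepsilon/2$. Apply Theorem 1 with $K'$ and $N=\lceil cK/\ln K\rceil$, where $c$ is large enough in terms of $\gamma$ and $\varepsilon$ to make the last term of (6) at most $\varepsilon/2$. ∎

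## 5 Conclusion

We determined, to first order, how many i.i.d. training classes a shared scorer needs in the worst case to be nearly optimal among $K$ new classes. In the range of Corollary 1 the answer is $K\ln(1/\varepsilon)/\ln(K/d)$. The dimension enters only through a logarithm, whereas it can multiply $K$ for learners confined to the family. Removing hubs is enough to obtain this gain.

The lower bound concerns scorers fixed before the test classes are known, and it relies on noisy distributions. Retraining on the new classes, or assumptions on the data, may reduce the number of classes needed. Two questions remain open: the exact exponent when $K/N$ is a fixed constant, and whether the enumeration of candidates can be avoided for useful families of scorers.
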